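\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,tikz}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{note}[theorem]{Note}
\newcommand{\tri}{\triangle}

\begin{document}

\title[Quantization of the equilateral triangle]{A short proof of the golden ratio theorem for quantization of the equilateral triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dettmann and Roychowdhury showed that, for the uniform distribution on an equilateral triangle and squared Euclidean error, every optimal set of two-means divides the area in the golden ratio. We prove this from the convexity of one quadratic and a maximization in one variable. We also give a shorter derivation of their upper bound on the quantization error for a triangular number of points, and prove their theorem on three-means without assuming a line of symmetry. All calculations can be checked by hand.
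\end{abstract}

\maketitle

\section{Introduction}

Quantization asks how well a probability distribution can be represented by a prescribed number of points. The book \cite{GL} develops the mathematical theory, and \cite{GN} surveys its use in information theory.

Let $\tri$ be the triangle with vertices $O=(0,0)$, $A=(1,0)$, $B=(\frac12,\frac{\sqrt3}2)$, and let $P$ be the uniform distribution on $\tri$. The \emph{distortion} of a finite set $\alpha\subset\mathbb R^2$ and the $n$th \emph{quantization error} are
\[
D(\alpha)=\int\min_{p\in\alpha}\|z-p\|^2\,dP(z),\qquad V_n=\inf\{D(\alpha):1\le \operatorname{card}(\alpha)\le n\}.
\]
A set attaining the infimum is an \emph{optimal set of $n$-means}. The \emph{Voronoi region} of $p\in\alpha$ consists of the points of $\tri$ for which $p$ is a nearest point of $\alpha$.

Dettmann and Roychowdhury \cite[Theorem 3.1]{DR} found that there are three optimal sets of two-means, and that each divides $\tri$ into a trapezoid and a triangle whose areas are in the golden ratio. They express the necessary conditions for optimality as two coupled quartic equations, list five solutions, and compare the admissible ones by evaluating seven double integrals. Roychowdhury used the same method for the square \cite{R1}. He also showed that the golden cut of an isosceles triangle gives a centroidal Voronoi tessellation \cite[Proposition 2.5]{R2}, which is a necessary condition for optimality. We know of no earlier proof of the golden ratio theorem other than that of \cite{DR}.

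In this paper our main aim is a short proof of that theorem (Theorem~\ref{two}). We use the classical decomposition of variance into parts within and between clusters. Among triangles of a given area cut off at a vertex, the variance between the two clusters is a convex quadratic in the sum of the two intercepts. Only the two extreme cuts therefore matter, and one derivative finishes the proof. No system of equations is solved, no distortion integral is evaluated, and no existence theorem is needed. The error comes out in closed form.

The last two sections treat the other two theorems of \cite{DR}, and are not needed for Theorem~\ref{two}. The proof of \cite[Theorem 4.1]{DR}, on three-means, assumes that an optimal set is symmetric about a median. In Theorem~\ref{three} we remove this assumption, which takes more work than the case of two points. In Theorem~\ref{many} we recover the bound of \cite[Theorem 6.3]{DR} for $n=N(N+1)/2$. The configuration and the choice of its parameter are theirs; the simplification is a different dissection of $\tri$. We do not treat their numerical results for $4\le n\le21$ or their conjectures.

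\section{Some basic facts about centroids and variance}

Let $c=(A+B)/3$ be the centroid of $\tri$. We have $\|A\|=\|B\|=1$, $A\cdot B=\frac12$ and $\|c\|^2=\frac13$. For a Borel set $S\subset\tri$ of positive measure, let $c_S$ be its centroid, and call
\[
\gamma(S)=P(S)\,\|c_S-c\|^2
\]
its \emph{gain}. Partitions are taken up to null sets, and parts of measure zero are discarded. The following lemma is the classical decomposition of variance.

\begin{lemma}\label{variance}
For any partition $S_1,\dots,S_n$ of $\tri$ and any points $p_1,\dots,p_n$,
\[
\sum_i\int_{S_i}\|z-p_i\|^2\,dP=\frac1{12}-\sum_i\gamma(S_i)+\sum_iP(S_i)\|p_i-c_{S_i}\|^2 .
\]
\end{lemma}

\begin{proof}
Expanding the square gives $\int_S\|z-p\|^2dP=\int_S\|z-c_S\|^2dP+P(S)\|p-c_S\|^2$. Use this on $S_i$ with $p=p_i$ and with $p=c$, subtract, and sum over $i$. This proves the identity with $V=\int\|z-c\|^2dP$ in place of $\frac1{12}$. For the partition into four triangles of side $\frac12$, with $p_i$ their centroids, it reads $V/4=V-3\cdot\frac14\cdot\frac1{12}$. So $V=\frac1{12}$.
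\end{proof}

\begin{note}\label{gain}
By Lemma~\ref{variance}, the centroids of any partition have distortion at most $\frac1{12}-\sum\gamma(S_i)$. If the $S_i$ are the Voronoi regions of $\alpha$, then $D(\alpha)\ge\frac1{12}-\sum\gamma(S_i)$, with equality exactly when each region is generated by its centroid. Thus we have to maximize the total gain. For a partition into two parts $S,S'$ with $P(S)=m$,
\begin{equation}\label{lever}
c_{S'}-c=-\frac m{1-m}(c_S-c),\qquad\text{and so}\qquad \gamma(S)+\gamma(S')=\frac{\gamma(S)}{1-m}.
\end{equation}
\end{note}

\section{Optimal sets of 2-means}

The proof rests on the following inequality.

\begin{lemma}\label{convex}
Let $0<a,b\le1$, $t=\sqrt{ab}$ and $p=(aA+bB)/3$. Then
\[
9\|p-c\|^2\le\max\{3(1-t)^2,\ (1-t^2)^2\}.
\]
When the first entry is strictly the larger, equality holds if and only if $a=b$.
\end{lemma}

\begin{proof}
With $s=a+b$,
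\[
9\|p-c\|^2=(1-a)^2+(1-a)(1-b)+(1-b)^2=s^2-3s+3-t^2 .
\]
We have $2t\le s\le1+t^2$, because $(\sqrt a-\sqrt b)^2\ge0$ and $(1-a)(1-b)\ge0$. The right side is strictly convex in $s$, and its values at these endpoints are $3(1-t)^2$ and $(1-t^2)^2$. Finally, $s=2t$ means $a=b$.
\end{proof}

Write $g=(1+\sqrt5)/2$. Take a set of two points whose Voronoi regions both have positive measure; any other set of at most two points has distortion at least $\frac1{12}$. The regions are separated by a line, so one of them is a triangle. After a symmetry of $\tri$, its vertices are $O,aA,bB$ with $0<a,b\le1$. It has measure $t^2=ab<1$ and centroid $p=(aA+bB)/3$. By \eqref{lever} and Lemma~\ref{convex}, the total gain is
\begin{equation}\label{key}
\frac{t^2\|p-c\|^2}{1-t^2}\le\max\Big\{\frac{t^2(1-t)}{3(1+t)},\ \frac{t^2(1-t^2)}9\Big\}.
\end{equation}
The second entry is at most $\frac1{36}$. The first has derivative
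\[
\frac{2t(1-t-t^2)}{3(1+t)^2},
\]
so its only maximum on $(0,1)$ is at $t=1/g$. There $1-t=g^{-2}$ and $1+t=g$, and the value is $1/(3g^5)$. This exceeds $\frac1{36}$, since $g^5=5g+3<12$. Hence the total gain of a straight cut is at most $1/(3g^5)$, with equality if and only if $a=b=1/g$.

By Note~\ref{gain}, $V_2=\frac1{12}-\frac1{3g^5}$, and the optimal sets are exactly the pairs of centroids of this cut and of its images at the other two vertices. The cut is parallel to $AB$. It leaves an equilateral triangle of measure $g^{-2}$ and an isosceles trapezoid of measure $1-g^{-2}=g^{-1}$. Their centroids are $c/g$ and, by \eqref{lever}, $2c/g$. The three pairs span different medians, so they are distinct. We have proved the following theorem.

\begin{theorem}\label{two}
The uniform distribution on $\tri$ has exactly three optimal sets of two-means, namely
\[
\Big\{\Big(\frac1{2g},\frac1{2\sqrt3\,g}\Big),\ \Big(\frac1g,\frac1{\sqrt3\,g}\Big)\Big\}
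\]
and its rotations about $c$ through $\pm2\pi/3$. They are the pairs of centroids of the three partitions of $\tri$ into an isosceles trapezoid and an equilateral triangle with areas in the ratio $g:1$. The quantization error is
\[
V_2=\frac1{12}-\frac1{3g^5}=\frac{23-10\sqrt5}{12}\approx0.0532767 .
\]
\end{theorem}

\section{Optimal set of 3-means}

The Voronoi regions of $\{O,A,B\}$ are three kites of measure $\frac13$. The kite at $O$ consists of the congruent triangles $O,A/2,c$ and $O,B/2,c$, so its centroid is $\frac7{12}c$. The total gain of the kites is therefore $(\frac5{12})^2\|c\|^2=\frac{25}{432}$, and their centroids have distortion at most $\frac{11}{432}$.

\begin{theorem}\label{three}
For the uniform distribution on $\tri$ we have $V_3=\frac{11}{432}$, and the unique optimal set of three-means is the set of kite centroids
\[
\Big\{\Big(\frac7{24},\frac7{24\sqrt3}\Big),\ \Big(\frac{17}{24},\frac7{24\sqrt3}\Big),\ \Big(\frac12,\frac{11}{12\sqrt3}\Big)\Big\}.
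\]
It is the image of $\{O,A,B\}$ under the homothety with centre $c$ and ratio $\frac5{12}$.
\end{theorem}

We need two lemmas. Write $z=xA+yB$, so that the barycentric coordinates of $z$ are $1-x-y$, $x$, $y$, and $dP=2\,dx\,dy$ on $\tri$. Put $w_+=\max(w,0)$. For $k,l>0$, the formula for the volume of a tetrahedron gives
\begin{equation}\label{tetra}
2\iint_{x,y\ge0}(w-kx-ly)_+\,dx\,dy=\frac{w_+^3}{3kl}.
\end{equation}
Call $S$ a \emph{corner set} if at least two barycentric coordinates of $c_S$ are at most $\frac13$. After a symmetry of $\tri$, this says that $c_S=(aA+bB)/3$ with $0<a,b\le1$.

\begin{lemma}\label{rough}
Let $S\subset\tri$ have measure $m\in(0,1)$, and put $\Gamma=432\,\gamma(S)$.

$(i)$ If $m>\frac6{13}$, then $\Gamma<7$.

$(ii)$ If $m\le\frac6{13}$, then $\Gamma\le144\,m(1-\sqrt m)^2\le9$.

$(iii)$ If $m\le\frac6{13}$ and $S$ is not a corner set, then $\Gamma\le48\,m(1-m)^2\le\frac{64}9$.
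\end{lemma}

\begin{proof}
Note~\ref{gain} and Theorem~\ref{two} give $\Gamma/(1-m)\le144/g^5<13$, which proves $(i)$.

For a corner set of any measure $m$, with $a,b$ as above, \eqref{tetra} gives
\[
\frac m3=\int_S\Big(1-\frac xa-\frac yb\Big)dP\le\frac{ab}3 .
\]
So $t\ge\sqrt m$ in Lemma~\ref{convex}, and
\begin{equation}\label{corner}
9\|c_S-c\|^2\le\max\{3(1-\sqrt m)^2,\ (1-m)^2\}.
\end{equation}
The first entry is the larger exactly when $m<4-2\sqrt3$, and $\frac6{13}<4-2\sqrt3<\frac7{13}$. This proves $(ii)$ for corner sets.

Now let $S$ be as in $(iii)$. By \eqref{lever} its complement $S'$ is a corner set, of measure $1-m\ge\frac7{13}$. Applying \eqref{corner} to $S'$ gives $3\|c_{S'}-c\|\le m$, and so $3\|c_S-c\|\le1-m$. This proves $(iii)$. It also proves the rest of $(ii)$, since $(1-m)^2\le3(1-\sqrt m)^2$ here.
\end{proof}

Next we add to the gain of each region the integral of a fixed function, chosen so that the regions can be bounded separately. This is the dual certificate method for linear programming relaxations of clustering (see \cite{NW}). Gou and Long \cite{GoL} used a bound of this kind, with a radial function, to find the optimal three-point quantizer of the standard Gaussian. For the triangle we use the smallest barycentric coordinate $\mu(z)$ of $z$. Since $P(\mu>u)=(1-3u)^2$ for $0\le u\le\frac13$, we have $\int\mu\,dP=\frac19$.

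\begin{lemma}\label{dual}
If $S$ is a corner set with $\|c_S-c\|^2\ge\frac7{216}$, then
\[
\frac{24}5\gamma(S)+\int_S\Big(\mu-\frac1{18}\Big)dP\le\frac19 ,
\]
with equality only if $c_S$ is the centroid of one of the kites.
\end{lemma}

\begin{proof}
After a symmetry we can write
\[
\delta:=c-c_S=\tfrac5{36}\big((r+3e)A+(r-3e)B\big),\qquad |e|\le r/3 .
\]
Then $\delta\cdot A=\frac5{24}(r+e)$, $\delta\cdot B=\frac5{24}(r-e)$ and $\|\delta\|^2=\frac{25}{432}(r^2+3e^2)\le\frac{25}{324}r^2$. The hypothesis gives $r^2\ge\frac{21}{50}$, so $r>\frac35$.

We have $\gamma(S)=\int_S\big(2\delta\cdot(c-z)-\|\delta\|^2\big)dP$ and $\mu\le\min(x,y)$. So the left side in the lemma is at most $\int_Sh\,dP$, where
\[
h=w-2(r+e)x-2(r-e)y+\min(x,y),\qquad w=\frac{24r-1-5r^2-15e^2}{18}.
\]
On $x\ge y$ we have $h=w-2(r+e)(x-y)-(4r-1)y$. On $y\ge x$ we have $h=w-2(r-e)(y-x)-(4r-1)x$. Integrate $h_+$ over these two halves of the quadrant, using \eqref{tetra} in the coordinates $(x-y,y)$ and $(y-x,x)$. This gives
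\[
\int_Sh\,dP\le I(r,e):=\frac{r\,w_+^3}{3(4r-1)(r^2-e^2)}.
\]
We may assume $w>0$, and this remains true as $e^2$ decreases. Since $w<\frac43r$ and $r^2-e^2\ge\frac89r^2$,
\[
\frac{\partial\log I}{\partial(e^2)}=-\frac5{2w}+\frac1{r^2-e^2}<-\frac{15}{8r}+\frac9{8r^2}<0 .
\]
Hence $I(r,e)\le w_0^3/\big(3r(4r-1)\big)$, where $w_0=(24r-1-5r^2)/18$, with equality only for $e=0$. The derivative of this bound is
\[
\frac{w_0^2\,(1-r)(80r^2-41r-1)}{54\,r^2(4r-1)^2},
\]
and $80r^2-41r-1>0$ for $r\ge\frac35$. So its only maximum in this range is at $r=1$, where it equals $\frac19$. Finally, $(r,e)=(1,0)$ means $c_S=\frac7{12}c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{three}]
Let $\alpha$ have at most three points and satisfy $D(\alpha)\le\frac{11}{432}$. Since $\frac{11}{432}<V_2$, it has three Voronoi regions $S_i$ of positive measures $m_i$. Put $\Gamma_i=432\,\gamma(S_i)$. By Note~\ref{gain}, $\Gamma_1+\Gamma_2+\Gamma_3\ge25$. By Lemma~\ref{rough} each $\Gamma_i$ is at most $9$, so each is at least $7$. Consequently $m_i\le\frac6{13}<\frac12$ and $\|c_{S_i}-c\|^2\ge\frac7{216}$.

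Suppose that one region, say $S_1$, is not a corner set. The bound in Lemma~\ref{rough}$(iii)$ decreases for $m\ge\frac13$ and equals $6.912$ at $m=\frac25$, so $m_1<\frac25$. Then another region, say $S_2$, has $m_2>\frac3{10}$. The bound in $(ii)$ decreases for $m\ge\frac14$ and equals $8.83\ldots<\frac{80}9$ at $m=\frac3{10}$. Thus $\sum\Gamma_i<\frac{64}9+\frac{80}9+9=25$, a contradiction.

So Lemma~\ref{dual} applies to all three regions, and summing gives
\[
\frac{24}5\sum_i\gamma(S_i)+\frac19-\frac1{18}\le\frac13,\qquad\text{that is,}\qquad\sum_i\Gamma_i\le25 .
\]
Equality must therefore hold in Note~\ref{gain} and in each use of Lemma~\ref{dual}. Hence $D(\alpha)=\frac{11}{432}$, and each of the three points of $\alpha$ is a kite centroid.
\end{proof}

\section{An upper bound for $n$-means}

We use the lattice configuration of \cite{DR}, where the distortion is summed over three types of Voronoi region. Here we average over three parts of $\tri$ instead (see Figure~\ref{frame}), and so avoid counting the regions or integrating over their triangular pieces. Besides $V_1=\frac1{12}$, we need the value that Lemma~\ref{variance} gives for the three kites and the vertices of $\tri$:
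\begin{equation}\label{vertices}
D(\{O,A,B\})=\frac1{12}-\frac{25}{432}+\Big(\frac7{12}\Big)^2\cdot\frac13=\frac5{36}.
\end{equation}

\begin{figure}[ht]
\begin{tikzpicture}[scale=5]
\fill[gray!30] (0,0)--(0.15,0)--(0.15,0.0866)--(0.075,0.1299)--cycle;
\fill[gray!30] (1,0)--(0.85,0)--(0.85,0.0866)--(0.925,0.1299)--cycle;
\fill[gray!30] (0.5,0.866)--(0.425,0.7361)--(0.5,0.6928)--(0.575,0.7361)--cycle;
\draw (0,0)--(1,0)--(0.5,0.866)--cycle;
\draw (0.15,0.0866)--(0.85,0.0866)--(0.5,0.6928)--cycle;
\draw (0.5,0.0866)--(0.325,0.3897)--(0.675,0.3897)--cycle;
\draw (0.15,0)--(0.15,0.0866)--(0.075,0.1299);
\draw (0.85,0)--(0.85,0.0866)--(0.925,0.1299);
\draw (0.425,0.7361)--(0.5,0.6928)--(0.575,0.7361);
\foreach \x/\y in {0.15/0.0866,0.85/0.0866,0.5/0.6928,0.5/0.0866,0.325/0.3897,0.675/0.3897}
  \fill (\x,\y) circle (0.012);
\end{tikzpicture}
\caption{The dissection for $N=3$. The shaded kites fit together into an equilateral triangle.}\label{frame}
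\end{figure}

\begin{theorem}\label{many}
Let $n=N(N+1)/2$ for an integer $N\ge2$. For every $0<b<1$,
\begin{equation}\label{family}
V_n\le\frac{(1-b)^3(5+b)}{36(N-1)^2}+\frac{b^3(2+b)}{36}.
\end{equation}
In particular,
\begin{align*}
V_n&\le\frac{45N^3-28\sqrt{21}N^2+(301-28\sqrt{21})N-98}{324N^3(N-1)^2}\\
&=\frac5{36N^2}-\frac{14\sqrt{21}-45}{162N^3}+O(N^{-4}).
\end{align*}
\end{theorem}

\begin{proof}
Shrink $\tri$ about $c$ to a triangle $\tri'$ of side $1-b$. Divide $\tri'$ into equilateral triangles of side $d=(1-b)/(N-1)$, and let $\alpha$ be the set of their $n$ vertices. Perpendiculars from the corners of $\tri'$ cut $\tri\setminus\tri'$ into three kites and three rectangles of width $\rho=b/(2\sqrt3)$. We bound the mean squared distance to $\alpha$ on each part.

The triangle $\tri'$ has measure $(1-b)^2$. By \eqref{vertices} and scaling, the mean on it is at most $5d^2/36$.

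Translate the kites so that their inner vertices coincide. They form an equilateral triangle of side $b$ centred at that point. So they have total measure $b^2$, and the mean on them is at most $b^2/12$.

The rectangles have the remaining measure $2b(1-b)$. In each, the distances to the nearest point of $\alpha$ on the inner side, measured along and across that side, are uniform on $[0,d/2]$ and $[0,\rho]$. So the mean is at most $d^2/12+\rho^2/3=d^2/12+b^2/36$.

Adding the three contributions,
\[
V_n\le(1-b)^2\,\frac{5d^2}{36}+\frac{b^4}{12}+2b(1-b)\Big(\frac{d^2}{12}+\frac{b^2}{36}\Big),
\]
which is \eqref{family}. Equivalently,
\[
36(N-1)^2V_n\le5-14b+12b^2+N(N-2)(2b^3+b^4).
\]
Take $b=\sqrt{21}/(3N)<1$, which corresponds to the width $\rho=\sqrt7/(6N)$ chosen in \cite{DR}. Then $9N^3$ times the right side is
\[
45N^3-42\sqrt{21}N^2+252N+(N-2)(14\sqrt{21}N+49),
\]
and this is the stated numerator. The expansion follows from $(1-1/N)^{-2}=1+2/N+O(N^{-2})$.
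\end{proof}

As in \cite{DR}, a bound for all large $n$ follows.

\begin{cor}
As $n\to\infty$, we have $V_n\le\dfrac5{72n}+O(n^{-3/2})$.
\end{cor}

\begin{proof}
Let $N$ be the largest integer with $N(N+1)/2\le n$. Then $V_n\le V_{N(N+1)/2}$ and $N^2=2n+O(\sqrt n)$, so Theorem~\ref{many} gives the result.
\end{proof}

\end{document}
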